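# A Short Proof of the Level and Consistency of a Wavelet Change Point Test under Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the main theorem of Zhao, Tian and Xia, which bounds the asymptotic level of a Haar wavelet test for jumps in a regression function. The design is uniform, the noise is i.i.d. and satisfies Cramér's condition, and the function is fixed and piecewise Lipschitz. Each coefficient uses $L$ of the $n$ observations, where $\log n\ll L\ll\sqrt n$; this includes the original range. One change of measure shows that the largest noise coefficients merge, so the size of the test tends to zero. Neither a large deviation theorem nor symmetry of the noise is needed. Consistency of the test and of the estimated number of jumps follows from the same fact. The rate originally claimed for the estimated locations is shown to be false, and is proved for a corrected estimator.

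**Keywords** random design; change point; Haar wavelet; exponential tilting; consistent test; rate of convergence.

**MR(2020) Subject Classification** 62G08; 62G10

## 1. Introduction

A jump in an otherwise smooth regression curve tends to produce a large wavelet coefficient. Wang [1] used this to detect jumps and cusps. Raimondo [2] found minimax rates for locating them, and Raimondo and Tajvidi [3] built a test from the exceedances of the coefficients over a threshold. For random design, Park and Kim [4] estimated a change point after transforming the design into an equispaced one.

Zhao, Tian and Xia [5] proposed a random design test based on the gaps between the largest Haar coefficients. Their main theorem [5, Theorem 2] states that its asymptotic size is at most a prescribed $\beta$. Their Theorem 3 states that the test is consistent. The proof of the level passes through two lemmas, an exceedance theorem that uses Cramér's large deviation theorem, a conditioning step and a normal tail bound. It also has a gap. The noise in the largest coefficients is treated as asymptotically standard normal, although the selection of these coefficients makes it of order $\sqrt{\log n}$.

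What must be controlled is the extremes of many independent sums. These were studied by Ivchenko [6], by Anderson, Coles and Hüsler [7], and by Mikosch and Yslas [8]. Under Cramér's condition, the Gumbel limit in [8, Section 4.1.3] requires sums of length $L\gg(\log n)^3$, whereas [5] has $L\asymp(\log n)^\delta$ with $1<\delta<2$. In the latter range one could use the Cramér–Petrov expansion [9, Chapter VIII]. Its proof combines a change of measure, a Berry–Esseen estimate and an analysis of the Cramér series.

We need no such expansion. It suffices to know that the largest noise coefficients lie within $o_P(1)$ of a common number, and that number never has to be evaluated precisely. The device used to show this, exponential tilting followed by a normal limit, is classical and goes back to Cramér [10]. We claim novelty neither for it nor for the statement of Lemma 1. Our contribution is the reduction of the test's properties to this qualitative fact, which has a direct proof of a few lines. The only limit theorem quoted for the main theorem is the continuity theorem for moment generating functions.

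Section 2 fixes the model. Section 3 proves Theorems 1–3 of [5], with weaker assumptions and stronger conclusions. Section 4 treats their Theorem 4, one assertion of which is false and has to be corrected. Section 5 concludes.

## 2. Model and assumptions

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad n=2^J,$$
under the following assumptions.

(A) The $X_i$ are i.i.d. uniform on $[0,1]$.

(B) The $\varepsilon_i$ are i.i.d. and independent of the design. They have mean $0$ and variance $1$, and $Ee^{u\varepsilon_1}<\infty$ for all $u$ near $0$.

(C) $f=g+\sum_{l=1}^q d_l1_{[\theta_l,1]}$, where $g$ is Lipschitz with constant $C$, each $d_l\ne0$, and $0<\theta_1<\dots<\theta_q<1$.

For a known fixed $m$, the hypotheses are
$$H_0:\ q=0,\qquad H_1(m):\ 1\le q\le m.$$
They include the continuously differentiable and piecewise continuously differentiable functions of [5]. The values of $f$ at the $\theta_l$ are immaterial, since almost surely no design point falls there.

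At resolution level $j=j(n)$, put $M=2^j$ and $L=n/M$. Our last assumption is

(D) $L/\log n\to\infty$ and $L^2/n\to0$.

The choice $2^j\asymp n/(\log n)^\delta$, $1<\delta<2$, made in [5] satisfies (D). Assumptions (A)–(D) hold throughout, $f$ and the noise law are fixed, and $n$ is large.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design, and let $Y_{[i]}=f(X_{(i)})+e_i$ be the corresponding responses. The sorting permutation depends only on the design, so the $e_i$ are again i.i.d. copies of $\varepsilon_1$. For convenience put $X_{(0)}=Y_{[0]}=0$, and let $e_0$ be one more independent copy of $\varepsilon_1$.

## 3. Detection of change points

Let $\psi=1_{[0,1/2)}-1_{[1/2,1)}$ and $\psi_{j,k}(u)=2^{j/2}\psi(2^ju-k)$. The supports are half-open, as in the proofs of [5]. The empirical coefficients are
$$w_k=n^{-1/2}\sum_{i=1}^n\psi_{j,k}(i/n)Y_{[i]}=h_k(Y_{[\cdot]}),\qquad 0\le k<M,$$
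where, for any sequence $y$,
$$h_k(y)=L^{-1/2}\sum_{i=0}^{L/2-1}\big(y_{kL+i}-y_{kL+L/2+i}\big).$$
By linearity,
$$w_k=Z_k+\rho_k+\sum_{l=1}^q d_l\,h_k\big(1\{X_{(\cdot)}\ge\theta_l\}\big),\tag{1}$$
where
$$Z_k=h_k(e),\qquad \rho_k=h_k\big(g(X_{(\cdot)})\big)-1\{k=0\}\,\frac{g(0)+e_0}{\sqrt L}.$$
The $Z_k$ are i.i.d. They are also symmetric, being sums of independent differences of i.i.d. variables. Write $|w_{(r)}|$ and $|Z_{(r)}|$ for the $r$th largest of the $|w_k|$ and of the $|Z_k|$.

The next two lemmas deal with $Z_k$ and $\rho_k$. The first uses the continuity theorem [11]: if $Ee^{sW_n}\to e^{s^2/2}$ for every $|s|<1$, then $W_n\xrightarrow{d}N(0,1)$.

**Lemma 1** *There are constants $a_n\asymp\sqrt{\log M}$ such that $|Z_{(r)}|=a_n+o_P(1)$ for every fixed $r$.*

**Proof** Put $b=\sqrt{\log M}$ and
$$K(u)=\log Ee^{uZ_0}=L\lambda(u/\sqrt L),\qquad\text{where }\lambda(u)=\tfrac12\log Ee^{u(\varepsilon_1-\varepsilon_2)}.$$
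The function $\lambda$ is smooth near $0$, with $\lambda(0)=\lambda'(0)=0$ and $\lambda''(0)=1$. Since $b=o(\sqrt L)$,
$$K''(u)\to1\quad\text{uniformly for }|u|\le3b.\tag{2}$$
Thus $uK'(u)-K(u)=\int_0^uvK''(v)\,dv$ is less than $b^2$ at $u=b$ and greater than $b^2$ at $u=2b$. Choose $t\in(b,2b)$ at which it equals $b^2=\log M$. Put $a_n=K'(t)\sim t$ and $W=Z_0-a_n$.

By this choice, $dQ=Me^{tW}dP$ is a probability measure. For $|s|<1$, Taylor's formula and (2) give
$$\log E_Qe^{sW}=K(t+s)-K(t)-sK'(t)\to s^2/2 .$$
So $W\xrightarrow{d}N(0,1)$ under $Q$. Since $M\,dP=e^{-tW}dQ$ and $t\to\infty$, for every $\eta>0$ we have
$$MP(W>\eta)\le e^{-t\eta}\to0,$$
$$MP(W>-2\eta)\ge e^{t\eta}\,Q(-2\eta<W<-\eta)\to\infty .$$
The first bound and symmetry give $P(|Z_{(1)}|>a_n+\eta)\to0$. By the second, the number of $k$ with $Z_k>a_n-2\eta$ is binomial with mean tending to infinity. By Chebyshev's inequality, it is at least $r$ with probability tending to one. $\square$

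**Lemma 2** $\max_k|\rho_k|=o_P(1)$.

**Proof** The spacing $D_k=X_{(kL+L)}-X_{(kL)}$ has the $\mathrm{Beta}(L,n+1-L)$ law, so
$$ED_k^2=\frac{L(L+1)}{(n+1)(n+2)}\le\frac{2L^2}{n^2}.$$
Also $|h_k(g(X_{(\cdot)}))|\le C\sqrt L\,D_k$. Hence
$$E\sum_kh_k\big(g(X_{(\cdot)})\big)^2\le 2C^2L^2/n\to0 .$$
The remaining term $(g(0)+e_0)/\sqrt L$ is $o_P(1)$. $\square$

### 3.1 Critical region and level

**Theorem 1** *Under (A)–(D) and $H_0$, $|w_{(r)}|=a_n+o_P(1)$ for every fixed $r$. In particular, $P(|w_{(m)}|>\sqrt{n2^{-3j}})\to1$.*

**Proof** Here $w_k=Z_k+\rho_k$, so $|w_{(r)}|$ and $|Z_{(r)}|$ differ by at most $\max_k|\rho_k|$. Apply Lemmas 1 and 2. The last assertion holds because $a_n\to\infty$ and $n2^{-3j}=L^3/n^2\to0$. $\square$

For $0<\beta<1$, the statistics, critical values and critical region of [5] are
$$T_i=|w_{(i)}|-|w_{(m+1)}|,\qquad c_i=\sqrt{-2\log\frac{\beta}{m(m-i+1)}},\qquad R_n(\beta)=\bigcup_{i=1}^m\{T_i>c_i\}.$$

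**Theorem 2 (main theorem)** *Under (A)–(D) and $H_0$, $P\{R_n(\beta)\}\to0$. In particular, $P\{R_n(\beta)\}\le\beta$ for all large $n$.*

**Proof** By Theorem 1 each $T_i$ is $o_P(1)$, while each $c_i$ is a positive constant. $\square$

**Remark 1** Only the positivity of the $c_i$ is used, here and below. By rescaling, the conclusions of Theorems 2–4 therefore hold for any fixed positive noise variance, known or not.

### 3.2 Consistency of detection

**Theorem 3** *Under (A)–(D) and $H_1(m)$, $T_i\to\infty$ in probability for $i\le q$, and $T_i\to0$ in probability for $q<i\le m$. In particular, $P\{R_n(\beta)\}\to1$.*

**Proof** Let $N_l=1+\#\{i:X_i<\theta_l\}$ and $\kappa_l=\lfloor N_l/L\rfloor$. Then $N_l-1$ is binomial with parameters $n$ and $\theta_l$, so $\kappa_l/M\to\theta_l$ in probability. We may therefore work on the event $0<\kappa_1<\dots<\kappa_q<M$.

Let $U_l$ be the distance from $N_l/L$ to the nearest integer. Since $X_{(i)}\ge\theta_l$ exactly when $i\ge N_l$, counting terms in $h_k$ gives
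$$h_k\big(1\{X_{(\cdot)}\ge\theta_l\}\big)=-\sqrt L\,U_l\,1\{k=\kappa_l\}.\tag{3}$$
For each integer $p\ne0$, assumption (D) gives
$$\big|Ee^{2\pi\mathrm i pN_l/L}\big|^2=\big(1-4\theta_l(1-\theta_l)\sin^2(\pi p/L)\big)^n\to0 .$$
Trigonometric polynomials are dense in the continuous functions on the circle. Hence $N_l/L$ modulo $1$ converges in law to the uniform distribution (Weyl's criterion), and $U_l$ converges in law to the uniform distribution on $[0,1/2]$.

By the lemmas, both $a_n$ and $\max_k|Z_k+\rho_k|$ are $o_P(\sqrt L)$. So (1) and (3) give
$$|w_{\kappa_l}|-a_n=\sqrt L\,\big(|d_l|U_l+o_P(1)\big)\to\infty\quad\text{in probability}.$$
At all other indices, $w_k=Z_k+\rho_k$. After any $q$ indices are deleted, the $r$th largest remaining $|Z_k|$ lies between $|Z_{(r+q)}|$ and $|Z_{(r)}|$. The $r$th largest remaining $|w_k|$ is therefore $a_n+o_P(1)$ for each fixed $r$.

Thus, with probability tending to one, the $q$ largest $|w_k|$ are those at $\kappa_1,\dots,\kappa_q$. Moreover, $|w_{(i)}|-a_n$ tends in probability to $\infty$ for $i\le q$ and to $0$ for $q<i\le m+1$. The assertions follow. $\square$

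**Remark 2** The coefficient (3) vanishes when $L$ divides $N_l$. A deterministic lower bound of order $\sqrt L$, as used in [5, Lemma 1], is therefore not available. The randomness of the design is what keeps a jump away from the ends of its block.

## 4. Estimation of change points

Following [5], let $\hat q=\max\{i\le m:T_i>c_i\}$, with $\hat q=0$ if this set is empty. Let $k_1<\dots<k_{\hat q}$ be the indices of the $\hat q$ largest $|w_k|$, with ties broken in any way. Put
$$\hat\theta_l=k_l/2^j,\qquad \tilde\theta_l=X_{(k_lL)},$$
and set both equal to $0$ for $l>\hat q$.

Theorem 4 of [5] makes two assertions. The first is that $\hat q$ is consistent. We read this as convergence in probability, which is the mode of the argument cited there. The second is that $\sum_l(\hat\theta_l-\theta_l)^2=O_P(2^{-2j})$. This fails for every $f$ in the alternative, but it becomes true when $\hat\theta_l$ is replaced by $\tilde\theta_l$.

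**Theorem 4** *Under (A)–(D) and $H_1(m)$, the following hold.*

*1) $P(\hat q=q)\to1$.*

*2) With probability tending to one, $|\tilde\theta_l-\theta_l|\le2^{1-j}$ for all $l\le q$. Hence $\sum_{l=1}^q(\tilde\theta_l-\theta_l)^2=O_P(2^{-2j})$.*

*3) For each $l\le q$, $\sqrt n(\hat\theta_l-\theta_l)\xrightarrow{d}N(0,\theta_l(1-\theta_l))$. Hence $2^{2j}\sum_{l=1}^q(\hat\theta_l-\theta_l)^2\to\infty$ in probability.*

**Proof** By Theorem 3 and its proof, with probability tending to one we have $\hat q=q$ and $k_l=\kappa_l$ for all $l\le q$. This proves 1). On the same event,
$$N_l-L<k_lL\le N_l.\tag{4}$$

For 2), consider the intervals $[\theta_l-2/M,\theta_l)$ and $[\theta_l,\theta_l+2/M]$. The number of design points in each has mean $2L$ and variance at most $2L$. By Chebyshev's inequality, both numbers are at least $L$ with probability at least $1-4/L$. In that case $X_{(N_l-L)},\dots,X_{(N_l)}$ all lie within $2/M$ of $\theta_l$, and by (4) one of them is $\tilde\theta_l$.

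For 3), (4) gives $|\hat\theta_l-N_l/n|\le L/n=o(n^{-1/2})$. The normal limit follows from the central limit theorem for the binomial variable $N_l-1$. The last assertion follows because $2^{2j}/n=n/L^2\to\infty$. $\square$

**Remark 3** The discrepancy originates in the proof of [5, Lemma 2], where $X_{(i)}-i/n$ is taken to be $O_P(1/n)$. For central ranks its order is $n^{-1/2}$. At the resolution used in [5], the estimator $\tilde\theta_l$ attains the rate $O_P((\log n)^\delta/n)$ intended there.

## 5. Conclusions

Under (A)–(D), the level of the test follows from one fact: any fixed number of the largest noise coefficients agree in absolute value up to $o_P(1)$. Together with the exact Haar coefficient of a step, this fact also gives consistency of the test and of the estimated number of jumps. The location rate $2^{-j}$ holds once the selected ranks are converted back to design points.

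These results are asymptotic, for a fixed function, noise law and bound $m$. They show that the test is asymptotically conservative, but they give no bound on its size at a given $n$. Dependent noise is not covered.

## References

[1] WANG Y. *Jump and sharp cusp detection by wavelets* [J]. Biometrika, 1995, **82**(2): 385–397.

[2] RAIMONDO M. *Minimax estimation of sharp change points* [J]. Ann. Statist., 1998, **26**(4): 1379–1397.

[3] RAIMONDO M, TAJVIDI N. *A peaks over threshold model for change-point detection by wavelets* [J]. Statist. Sinica, 2004, **14**(2): 395–412.

[4] PARK C, KIM W C. *Wavelet estimation of a regression function with a sharp change point in a random design* [J]. J. Statist. Plann. Inference, 2006, **136**: 2381–2394.

[5] ZHAO W Z, TIAN Z, XIA Z M. *Wavelet detection and estimation of change points in nonparametric regression models under random design* [J]. J. Math. Res. Exposition, 2009, **29**(2): 247–256.

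[6] IVCHENKO G I. *Variational series for the scheme of summing independent variables* [J]. Teor. Veroyatnost. i Primenen., 1973, **18**(3): 557–570.

[7] ANDERSON C W, COLES S G, HÜSLER J. *Maxima of Poisson-like variables and related triangular arrays* [J]. Ann. Appl. Probab., 1997, **7**(4): 953–971.

[8] MIKOSCH T, YSLAS J. *Gumbel and Fréchet convergence of the maxima of independent random walks*. arXiv:1904.04607.

[9] PETROV V V. *Sums of Independent Random Variables* [M]. Springer-Verlag, New York-Heidelberg, 1975.

[10] CRAMÉR H. *Sur un nouveau théorème-limite de la théorie des probabilités* [J]. Actualités Sci. Indust., 1938, **736**: 5–23.

[11] CURTISS J H. *A note on the theory of moment generating functions* [J]. Ann. Math. Statist., 1942, **13**(4): 430–433.
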